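\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf Bandwise Cross-Validation for Ill-Posed Regression:\\ An Oracle Inequality in the Source Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of a function defined by a conditional moment restriction are usually tuned by their projected error. The error of interest is often the source error, the $L^2$ distance to the solution, and the candidate with the smallest projected error can have the largest source error. We give a validation procedure with an oracle inequality in the source error for arbitrary candidates. It splits $L^2$ into orthogonal bands and aggregates the candidates separately in each band. It requires boundedness conditions, known reference measures comparable to the marginal laws, and solutions of finitely many adjoint equations with total error $\kappa\le1/8$. The leading constant is $1+22\kappa^2$. For dyadic bands, the remainder is minimax optimal up to a $\log\log n$ factor.

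Given $M$ candidates and an operator estimate with a known error bound $\eps$, the remainder under a $\beta$-source condition is the square of $\{\log(M\log n)/n\}^{\beta/(2+2\beta)}+\eps^{\min\{\beta,1\}}$, with $\beta$ unknown. This is optimal for $\beta\le1$ and $M\ge\log n$. Two consequences follow in the same setting. A class with entropy exponent $p$ can be learned at the rate $n^{-\beta/(2+2\beta+p\beta)}+\eps^{\min\{\beta,1\}}$. For linear functionals, if both nuisance functions satisfy a source condition with $0<\beta\le1$, then $p<2$ and $\eps=o(n^{-1/(2+4\beta)})$ suffice for root-$n$ asymptotic normality.
\end{abstract}

\section{Introduction}

Let $V$ be a random vector with subvectors $V_h$ and $V_q$, and let $g_0$ and $g_1$ be given functions. Several problems in causal inference call for a solution $h_0$ of
\begin{equation}\label{eq:cmr}
\E[g_1(V)h(V_h)-g_0(V)\mid V_q]=0.
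\end{equation}
\citet{GRR} call the estimation of $h_0$ \emph{ill-posed regression}. The nonparametric instrumental variable (NPIV) model has $g_1=1$ and $g_0=Y$ \citep{NP}. The bridge functions of proximal causal inference solve equations of the same form \citep{Miao,Cui}. Write $T$ for the operator that acts on $h$ in \eqref{eq:cmr}. A candidate $h$ has a \emph{projected error} $\|T(h-h_0)\|$ and a \emph{source error} $\|h-h_0\|$. In the NPIV model, the source error measures how well $h$ predicts the mean outcome under an intervention.

In ordinary regression the two errors coincide, and cross-validation does almost as well as the best candidate, however the candidates were produced \citep{vdV}. This oracle inequality is what allows an analyst to try many learners and keep the best. In ill-posed regression, validation data bear directly only on the projected error. \citet{GRR} prove an oracle inequality for that error, using a debiased loss. To reach the source error they impose an $\alpha$-error condition, which requires the error of \emph{every} candidate to be smooth. Their bound is then a fractional power of the projected error. It makes no comparison with the source error of the best candidate, and one rough candidate can invalidate it.

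Other tuning methods address more specific tasks. \citet{Li} select by a penalized projected risk at a fixed penalty level. \citet{TS} choose the penalty along a regularization path and recover the rates available when the smoothness is known. \citet{CCK} choose the dimension of a sieve estimator. To our knowledge, no oracle inequality in the source error is available for arbitrary candidates when the operator is unknown.

We prove such an inequality. The starting point is that the difference between the squared source errors of two candidates is, apart from a known term, a linear functional of $h_0$. The second layer of debiasing in \citet{GRR}, which concerns such functionals, can therefore be used for validation itself. These functionals may be very hard to estimate, so we split each one into orthogonal bands and validate each band separately.

Throughout, we assume boundedness conditions and known reference measures comparable to the two marginal laws. Our main result, Theorem~\ref{thm:main}, also requires solutions of finitely many adjoint equations, but only to a small constant accuracy. It shows that the procedure competes with an oracle that may choose a different candidate in every band. It assumes no smoothness of the candidates or of $h_0$; the smoothness of $h_0$ enters only through the size of the remainder. For dyadic bands, Theorem~\ref{thm:lower} gives a lower bound that matches this remainder up to a $\log\log n$ factor.

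The adjoint equations can be solved with any operator estimate that has a known error bound $\eps$. The oracle inequality then has consequences beyond tuning. Under a source condition of order $\beta$, it gives the rate $n^{-\beta/(2+2\beta+p\beta)}+\eps^{\min\{\beta,1\}}$ for any class with entropy exponent $p$ that contains $h_0$. The first term is minimax optimal, and is polynomially smaller than the critical-radius bounds of \citet{Bennett}, \citet{Li} and \citet{GRR}. For linear functionals whose two nuisance functions have source order $\beta\in(0,1]$, we obtain root-$n$ normality when $p<2$ and $\eps=o(n^{-1/(2+4\beta)})$. The requirement $p<2$ is the one familiar from well-posed problems, and it does not depend on $\beta$.

Section~\ref{sec:model} describes the setting. Section~\ref{sec:cv} presents the procedure, the oracle inequality, the resulting rates and the lower bounds. Section~\ref{sec:fun} treats linear functionals, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

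\section{The Integral Equation and Its Bands}\label{sec:model}

We observe a validation sample of $n\ge4$ independent copies of $V$. The candidates and all other inputs may come from independent training data, and we treat them as fixed.

Let $\nu_h$ and $\nu_q$ be known probability measures with respect to which the laws of $V_h$ and $V_q$ have densities $\pi_h,\pi_q$ taking values in $[1/2,2]$. They may be the true marginal laws or fitted ones. Norms, inner products and adjoints refer to $L^2(\nu_h)$ and $L^2(\nu_q)$. Define $T$ by
\[
\langle f,Th\rangle=\E[g_1(V)f(V_q)h(V_h)],\qquad\text{that is,}\qquad Th=\pi_q\,\E[g_1(V)h(V_h)\mid V_q].
\]
With the true marginals, this is the operator of \citet{GRR}. It need not be compact or injective. We write $|T|=(T^*T)^{1/2}$.

\begin{assumption}\label{as:bdd}
The function $h_0$ solves \eqref{eq:cmr}. Moreover, $|h_0|\le1$, $|g_1|\le1$ and $\E[g_0(V)^2\mid V_q]\le4$.
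\end{assumption}

Other known bounds reduce to these by rescaling. The assumption implies $\|T\|\le2$.

Let $K\ge1$, and let $P_1,\dots,P_{K+1}$ be orthogonal projections on $L^2(\nu_h)$ that have mutually orthogonal ranges and sum to the identity. We call their ranges \emph{bands}. The last band collects the directions in which we know too little about $T$. Each band has a library $\Cc_k\subset L^2(\nu_h)$ of $M_k\ge1$ candidates. In most uses there is a single library $\Cc$ of size $M$ for all bands. The directions in which the candidates disagree in band $k$ are
\[
\Uc_k=\left\{\frac{P_k(h-h')}{\|P_k(h-h')\|}:\ h,h'\in\Cc_k,\ P_kh\ne P_kh'\right\}.
\]

\begin{assumption}[Approximate adjoint solutions]\label{as:adj}
For every $k\le K$ and $u\in\Uc_k$ we are given a function $q_u$ with
\[
\|q_u\|\le\tau_k,\qquad\|T^*q_u-u\|\le\kappa_k.
\]
The numbers $\tau_k\ge1$ are known, and $\sum_{k\le K}\kappa_k^2\le\kappa^2$ for some $\kappa\le1/8$.
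\end{assumption}

The equation $T^*q=u$ is an ill-posed regression with a known right-hand side, and $\kappa_k$ bounds a \emph{projected} error in it. These errors need not tend to zero. One way to meet the assumption is to estimate the operator.

\begin{assumption}[Operator estimate]\label{as:op}
We are given $\hat T$ and $\eps\ge1/n$ with $\|T-\hat T\|\le\eps$. For a chosen $\kappa\in(0,1/8]$ we set $K=\lfloor\log_2\{\kappa/(4c\eps)\}\rfloor$, and $K\ge1$. The bands and the constant $c$ are of one of two kinds.
\begin{itemize}
\item[(S)] Spectral bands. Here $c=1$, and $P_k$ is the spectral projection of $|\hat T|$ on $(1/2,\infty)$ for $k=1$, on $(2^{-k},2^{1-k}]$ for $2\le k\le K$, and on $[0,2^{-K}]$ for $k=K+1$.
\item[(F)] Fixed bands. For a known $c\ge1$, the link condition $\|P_kh\|\le c2^k\|Th\|$ holds for all $h$ and all $k\le K$.
\end{itemize}
\end{assumption}

\begin{proposition}\label{prop:adj}
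Under Assumption~\ref{as:op}, let $q_u$ minimize $\|\hat T^*q-u\|$ over $\|q\|\le c2^k$. Then Assumption~\ref{as:adj} holds with $\tau_k=c2^k$ and $\kappa_k=\kappa2^{k-K-1}$.
\end{proposition}

We use these choices whenever Assumption~\ref{as:op} is in force. Spectral bands are available for every operator. For an example of fixed bands, let $\nu_h$ be uniform on the $d$-dimensional torus, and suppose that $\|Th\|$ dominates the Sobolev norm of $h$ of order $-\ell$. Then $P_k$ can be the projection on the frequencies $\omega$ with $2^{k-1}\le(1+|\omega|)^\ell<2^k$.

\section{Bandwise Cross-Validation}\label{sec:cv}

To compare the candidates in band $k$, it suffices to know $\langle u,h_0\rangle$ for $u\in\Uc_k$. For any pilot function $\bar h$, Equation \eqref{eq:cmr} gives the mixed-bias identity
\begin{equation}\label{eq:bias}
\langle u,\bar h\rangle+\E\big[q_u(V_q)\{g_0(V)-g_1(V)\bar h(V_h)\}\big]-\langle u,h_0\rangle=\langle T^*q_u-u,\,h_0-\bar h\rangle.
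\end{equation}
The bias is a small fraction of the source error of the pilot. We therefore iterate, and use each output as the next pilot.

Fix $\zeta\in(0,1)$ and put $N=\lfloor\log_2n\rfloor$. Take disjoint folds of sizes $n_t=\lfloor2^{t-N-1}n\rfloor$, $t=1,\dots,N$. For $k\le K$ define
\[
\delta_k^2=\frac{\log(2M_kKN/\zeta)}{n},\qquad G_k=\lceil16n\delta_k^2\rceil,\qquad\lambda_{k,t}=12\tau_k\sqrt{G_k/n_t}.
\]
With a single library we write $\delta$ for $\delta_k$. Start from $\hat h^{(0)}=0$. In round $t$, let $\bar h$ be $\hat h^{(t-1)}$ clipped to $[-1,1]$, and carry out three steps in each band.
\begin{enumerate}
\item \emph{Estimate.} If $k=K+1$ or $n_t<G_k$, set $z_u=0$ for all $u\in\Uc_k$. Otherwise, estimate the expectation in \eqref{eq:bias} by the median of its sample means over $G_k$ disjoint groups of size $\lfloor n_t/G_k\rfloor$ from fold $t$. Add $\langle u,\bar h\rangle$ to obtain $y_u$, and set $z_u=\operatorname{sign}(y_u)(|y_u|-\lambda_{k,t})_+$.
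\item \emph{Reconcile.} Let $\tilde v_k$ minimize $\max_{u\in\Uc_k}|\langle u,v\rangle-z_u|$ over $v\in\operatorname{span}\Uc_k$. If $\Uc_k$ is empty, let $\tilde v_k=0$.
\item \emph{Aggregate.} Let $\hat v_k=\sum_{h\in\Cc_k}\hat\theta_hP_kh$, where the probability vector $\hat\theta$ minimizes
\[
\Big\|\sum_{h\in\Cc_k}\theta_hP_kh-\tilde v_k\Big\|^2+\sum_{h\in\Cc_k}\theta_h\|P_kh-\tilde v_k\|^2.
\]
\end{enumerate}
Set $\hat h^{(t)}=\sum_{k=1}^{K+1}\hat v_k$. The final estimator is $\hat h=\hat h^{(N)}$. Step~2 is a linear program and Step~3 is a convex quadratic program.

\subsection{Oracle Inequality}

Define the best error in band $k$, and the cost of validating that band, by
\[
a_k=\min_{h\in\Cc_k}\|P_k(h-h_0)\|,\qquad
r_k=\begin{cases}\min\{\tau_k\delta_k,\|P_kh_0\|\},&k\le K,\\ \|P_{K+1}h_0\|,&k=K+1.\end{cases}
\]
Let $\A^2=\sum_{k=1}^{K+1}a_k^2$, $\R^2=\sum_{k=1}^{K+1}r_k^2$ and $\kappa_{K+1}=0$.

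\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:bdd} and~\ref{as:adj} hold. There is an absolute constant $C$ such that, with probability at least $1-\zeta$, simultaneously for all $k\le K+1$,
\begin{equation}\label{eq:band}
\|P_k(\hat h-h_0)\|^2\le a_k^2+Cr_k^2+\kappa_k^2(22\A^2+C\R^2).
\end{equation}
On the same event, $\|\hat h-h_0\|^2\le(1+22\kappa^2)\A^2+2C\R^2$. In particular, with a single library,
\begin{equation}\label{eq:oracle}
\|\hat h-h_0\|^2\le(1+22\kappa^2)\min_{h\in\Cc}\|h-h_0\|^2+2C\R^2.
\end{equation}
\end{theorem}

The dimension of a band, which may be infinite, does not appear in the remainder. Under Assumption~\ref{as:op}, adding poor candidates costs only an increase in $\log M$. The benchmark $\A$ can be far smaller than the error of the best candidate.

\begin{example}
Let $\hat T=T$ have orthonormal singular functions $\varphi_1,\varphi_2,\varphi_3$, bounded by one, with singular values $1,1,\eta^2$, where $\eta<1/2$. Let $h_0=\varphi_1$, $h_1=h_0+\eta\varphi_2$ and $h_2=h_0+\varphi_3$. Exact minimization of the projected error selects $h_2$, whose source error is one. Every linear combination of $h_1$ and $h_2$ has source error of order at least $\eta$. With spectral bands, $\A=0$ and $\R\le2\delta$, so the source error of $\hat h$ is $O(\delta)$ for every $\eta$.
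\end{example}

\begin{remark}
The closest earlier work concerns known operators. \citet{CGPT} prove oracle inequalities for diagonal linear estimators in the Gaussian sequence model. \citet{DS} aggregate affine estimators separately within groups of coordinates, and the idea of aggregating by bands is found there. \citet{JN} aggregate estimates from indirect observations when the signal lies in a known union of convex sets. Several of our tools are also established. Comparison along normalized differences appears in \citet{Gold}, thresholding at levels set by adjoint solutions in \citet{Donoho}, and the median of means in, for example, \citet{LM}. Step~3 is $Q$-aggregation \citep{DRZ}. What Theorem~\ref{thm:main} adds is a guarantee for arbitrary candidates with an unknown operator, with a remainder that adapts to the individual $h_0$.
\end{remark}

In ordinary regression, cross-validation turns minimax learners for several classes into one learner that adapts to all of them. There is a counterpart here. Call a class $\Hc$ \emph{solid} if $\sum_kt_kP_kh\in\Hc$ whenever $h\in\Hc$ and all $t_k\in[0,1]$. If the bands are spanned by elements of an orthonormal basis, then classes defined by upper bounds on the sizes of the coefficients, or by sparsity, are solid. In the NPIV model, let $\mathfrak M_n(\Hc)$ be the minimax mean squared source error over $\Hc$ when the law of $(V_h,V_q)$ is known and $Y-(Th)(V_q)$ is an independent standard normal variable.

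\begin{corollary}\label{cor:adapt}
Consider the NPIV model with a single library and with the true marginals as reference measures. Suppose Assumptions~\ref{as:bdd} and~\ref{as:adj} hold, and $\|TP_k\|\le c'/\tau_k$ for $k\le K$. On the event of Theorem~\ref{thm:main}, for every solid class $\Hc\ni h_0$ of functions bounded by one,
\[
\|\hat h-h_0\|^2\le(1+22\kappa^2)\min_{h\in\Cc}\|h-h_0\|^2+C\log(2MKN/\zeta)\,\mathfrak M_n(\Hc)+C\|P_{K+1}h_0\|^2,
\]
where $C$ depends only on $c'$.
\end{corollary}

Spectral bands satisfy the additional condition with $c'=3$. The classes need not be known, convex or nested.

\subsection{Convergence Rates}

Write $P_{>m}=\sum_{k>m}P_k$.

\begin{assumption}[Smoothness of order $\beta>0$]\label{as:beta}
In case (S), the source condition $h_0=|T|^\beta w_0$ holds with $\|w_0\|\le B$. In case (F), $\|P_{>m}h_0\|\le B2^{-m\beta}$ for $0\le m\le K$.
\end{assumption}

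The procedure uses neither $\beta$ nor $B$. From here on, $C$ and the constants in $\lesssim$ and $\asymp$ may depend on $\beta$, $B$, $c$ and the entropy constants below.

\begin{corollary}\label{cor:rate}
Suppose Assumptions~\ref{as:bdd}, \ref{as:op} and~\ref{as:beta} hold, with a single library. With probability at least $1-\zeta$,
\[
\|\hat h-h_0\|^2\le(1+22\kappa^2)\min_{h\in\Cc}\|h-h_0\|^2+C\big\{\delta^{2\beta/(1+\beta)}+(\eps/\kappa)^{2\beta}+\eps^2\big\}.
\]
In case (F) the term $\eps^2$ can be omitted.
\end{corollary}

In the torus example, Sobolev smoothness $s$ gives $\beta=s/\ell$. For a library of polynomial size, the statistical cost $\delta^{\beta/(1+\beta)}$ is $n^{-s/(2s+2\ell)}$ up to logarithms, whatever the dimension $d$. It is negligible next to $n^{-s/(2s+2\ell+d')}$ for every $d'>0$. Thus a learner that exploits low-dimensional structure keeps its advantage after validation, provided $\eps^{s/\ell}$ is also negligible.

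The oracle inequality does not require any candidate to equal $h_0$, so we may apply it to finite nets. Let $\Hc$ be a class whose covering numbers in $L^2(\nu_h)$ satisfy, for some $p>0$,
\begin{equation}\label{eq:ent}
\log\mathcal N(\rho,\Hc)\le H\rho^{-p},\qquad0<\rho\le1.
\end{equation}
For $k\le K$, let $\Cc_k$ consist of the zero function and a minimal $\rho_k$-net of $\Hc$, where $\rho_k=\min\{1,(4^k/n)^{1/(2+p)}\}$. Let $\Cc_{K+1}=\{0\}$.

\begin{corollary}\label{cor:ent}
Suppose Assumptions~\ref{as:bdd}, \ref{as:op} and~\ref{as:beta} hold with $\kappa=1/8$, and $h_0\in\Hc$. With these libraries and $\zeta=1/n$, with probability at least $1-1/n$,
\[
\|\hat h-h_0\|\lesssim n^{-\beta/(2+2\beta+p\beta)}+
\begin{cases}\eps^{\min\{\beta,1\}}&\text{in case (S)},\\ \eps^\beta&\text{in case (F)}.\end{cases}
\]
\end{corollary}

\begin{remark}
The source-error bounds of \citet{Bennett}, \citet{Li} and \citet{GRR} contain a critical radius raised to a power of at most $\beta/(1+\beta)$. Even with the radius $n^{-1/(2+p)}$, that power gives only $n^{-\beta/(2+2\beta+p\beta+p)}$. Corollary~\ref{cor:ent} removes the last $p$ from the denominator. With $p=d/s$ and $\beta=s/\ell$ it yields the classical minimax rate $n^{-s/(2s+2\ell+d)}$ \citep{CR}. It also does not require Tikhonov solutions to belong to $\Hc$.

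These gains have costs. The nets are exponentially large, and we need a bound on $\eps$. In case (S) with $\beta>2$, Theorem~4 of \citet{GRR} can have a smaller operator term than ours, when its penalty is chosen optimally and $\E[g_0(V)\mid V_q]$ is estimated well.
\end{remark}

\begin{remark}\label{rem:marg}
The reference measures are an input that \citet{GRR} do not need. Since $T$ contains the factor $\pi_q$, error in $\nu_q$ is part of $\eps$. If $\pi_h$ and $\pi_q$ are uniformly $1+O(\eps)$, then the source condition may instead be imposed on the usual conditional expectation operator, under the true marginals. All our rates are unchanged; see the proof of Corollary~\ref{cor:rate}.
\end{remark}

\subsection{Lower Bounds}

The laws in this subsection are NPIV laws in which $V_h$ and $V_q$ share a covariate. They satisfy Assumption~\ref{as:bdd}, their marginals are the reference measures, and $h_0$ is the solution of minimum norm. An estimator may be any function of the validation sample and the inputs. Put $\delta_0^2=(\log M)/n$.

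\begin{theorem}\label{thm:lower}
Let $M\ge4$, $K\ge1$ and $0<\eps\le1/3$, and let $b_1,\dots,b_{K+1}\ge0$ have sum at most one. There are an operator $\hat T$, with its spectral bands, and a library of at most $M$ candidates with the following property. For every estimator $\check h$ there is a law with $T$ injective, $\|T-\hat T\|\le\eps$, $\A=0$ and $\|P_kh_0\|\le b_k$ for all $k$, under which
\[
\|\check h-h_0\|^2\ge2^{-8}\Big(\sum_{k\le K}\min\{2^k\delta_0,b_k\}^2+b_{K+1}^2\Big)
\]
with probability at least $1/4$.
\end{theorem}

Under Assumption~\ref{as:op} and for fixed $\zeta$, the ratio $\delta^2/\delta_0^2$ is $O(\log\log n)$, and it is bounded when $M\ge\log n$. Up to this ratio, $\R^2$ is therefore the minimax remainder for each profile $(b_k)$.

\begin{corollary}\label{cor:lower}
Let $M\ge4$, $\log M\le n$ and $\kappa=1/8$. In either case of Assumptions~\ref{as:op} and~\ref{as:beta}, with $B=c=1$, every estimator has source error $\gtrsim\delta_0^{\beta/(1+\beta)}+\eps^\beta$ with probability at least $1/4$ in some instance with $h_0\in\Cc$. The same holds with $n^{-\beta/(2+2\beta+p\beta)}+\eps^\beta$ for some class satisfying \eqref{eq:ent}, where $H$ depends only on $\beta$ and $p$.
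\end{corollary}

Our rates are thus optimal for all $\beta$ in case (F), and for $\beta\le1$ in case (S), up to the ratio above. We do not claim that the operator term is optimal in case (S) with $\beta>1$.

The procedure uses $\eps$ only to choose $K$. This information cannot be recovered from the validation sample.

\begin{proposition}\label{prop:veto}
For all large $n$ there are an operator $\hat T$ and two candidates such that every estimator has source error at least $1/4$, with probability at least $1/3$, under a law of one of two kinds:
\begin{itemize}
\item[(i)] $T=\hat T$, and $h_0$ is a candidate with $|\hat T|h_0=n^{-1/4}h_0$;
\item[(ii)] $\|T-\hat T\|=n^{-1/8}$, a candidate lies within $n^{-1/8}$ of $h_0$, and $|\hat T|h_0=h_0/4$.
\end{itemize}
\end{proposition}

In contrast, the bound \eqref{eq:oracle} with spectral bands tends to zero in case (i) if we are given $\eps=1/n$, and in case (ii) if we are given $\eps=n^{-1/8}$.

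\section{Linear Functionals of the Solution}\label{sec:fun}

The parameters of \citet{G22} have the form $\psi_0=\E[\Psi(V;h_0,q_0)]$, where
\[
\Psi(V;h,q)=s_1(V)q(V_q)h(V_h)+s_2(V)q(V_q)+s_3(V)h(V_h)+s_4(V),
\]
the $s_j$ are known, $\E[s_1h_0+s_2\mid V_q]=0$ and $\E[s_1q_0+s_3\mid V_h]=0$. Both equations have the form \eqref{eq:cmr}, with operators $T$ and $T^*$.

We compute $\hat h$ with the spectral bands $P_k$ of $\hat T$, and $\hat q$ with the spectral bands $Q_k$ of $\hat T^*$. The relevant norm lies between the source and the projected norms:
\[
\|h\|_\circ^2=\sum_{k=1}^{K+1}2^{-k}\|P_kh\|^2,\qquad\|q\|_\circ^2=\sum_{k=1}^{K+1}2^{-k}\|Q_kq\|^2.
\]
Let $\tilde h$ and $\tilde q$ be the projections of $\hat h$ and $\hat q$, in these norms, on the functions bounded by one. Let $\hat\psi$ be the average of $\Psi(V;\tilde h,\tilde q)$ over $n$ further independent observations $V_1',\dots,V_n'$. Define $D_h^2=\sum_{k=1}^{K+1}2^{-k}(a_k^2+r_k^2)$, and define $D_q$ in the same way for the second equation.

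\begin{theorem}\label{thm:fun}
Suppose Assumption~\ref{as:bdd} holds for both equations and $\E[s_4^2]<\infty$. Suppose Assumption~\ref{as:op}(S) holds with $\kappa=1/8$ and $\eps\ge n^{-1/2}$, and take $\zeta=1/n$. With probability at least $1-2/n$,
\[
\big|\E[\hat\psi\mid\tilde h,\tilde q]-\psi_0\big|\lesssim D_hD_q.
\]
If $D_h+D_q=o(n^{-1/4})$, then
\begin{equation}\label{eq:lin}
\sqrt n(\hat\psi-\psi_0)=\frac1{\sqrt n}\sum_{i=1}^n\{\Psi(V_i';h_0,q_0)-\psi_0\}+o_p(1).
\end{equation}
\end{theorem}

For a fixed law, \eqref{eq:lin} gives asymptotic normality. The condition $\eps\ge n^{-1/2}$ can always be met by enlarging $\eps$.

\begin{corollary}\label{cor:fun}
In the setting of Theorem~\ref{thm:fun}, suppose $h_0$ and $q_0$ satisfy the source condition, for $T$ and $T^*$ respectively, with some $\beta\in(0,1]$. Suppose $\eps=o(n^{-1/(2+4\beta)})$. Then \eqref{eq:lin} holds if each of the two functions meets one of the following conditions.
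\begin{itemize}
\item[(a)] It has a single library, of size polynomial in $n$, containing a candidate whose error $e$ satisfies $\|e\|(\|Te\|+\eps\|e\|)=o(n^{-1/2})$. For $q_0$, replace $T$ by $T^*$.
\item[(b)] It belongs to a class satisfying \eqref{eq:ent} with $p<2$, and the libraries of Corollary~\ref{cor:ent} are used.
\end{itemize}
\end{corollary}

\begin{example}
\citet[Example~2]{GRR} take $\beta=3$. After cross-validation, their example requires the $\alpha$-error condition, critical radii $o(n^{-25/64})$ and operator errors $o(n^{-5/16})$. For the radius $n^{-1/(2+p)}$, this means $p<14/25$. With optimally chosen penalties they need $p<4/5$. Corollary~\ref{cor:fun}(b), applied with $\beta=1$, needs $p<2$ and $\eps=o(n^{-1/6})$.
\end{example}

\subsection{Application to Proximal Causal Inference}

Consider a binary treatment $A$, an outcome $Y$, covariates $X$ and proxies $Z,W$. Under the identification conditions of \citet{Cui}, the mean outcome under treatment is the parameter $\psi_0$ with
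\[
V_h=(W,X),\quad V_q=(Z,A,X),\quad s_1=-A,\quad s_2=AY,\quad s_3=1,\quad s_4=0.
\]
Here $h_0$ and $q_0$ are the outcome and treatment bridge functions. Continuous shared covariates generally make $T$ noncompact, which our results allow. If the reference measures have the same law for $X$ and $\hat T$ acts separately at each value of $X$, the spectral bands can be computed at each value of $X$. With categorical proxies this is a singular value decomposition of a small matrix. Given known bounds on $Y$ and the bridge functions, Corollary~\ref{cor:fun}(a) applies after rescaling. Under its source and operator conditions, each library needs one good learner, and the other learners are unrestricted.

\section{Conclusion}\label{sec:conc}

Validation in the source error reduces to finitely many adjoint equations, solved to a small constant accuracy in the projected error. Under our boundedness conditions, this gives an oracle inequality for arbitrary candidates, whose remainder for dyadic bands is optimal up to a $\log\log n$ factor. With an operator estimate of known accuracy, the same inequality gives the optimal dependence on entropy and weakens the complexity conditions for root-$n$ inference. We have not determined the optimal operator term under a source condition with $\beta>1$, and we have not given an efficient algorithm for infinite classes.

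\appendix
\section{Proofs}

\subsection*{Proof of Proposition~\ref{prop:adj}}
A minimizer exists by weak compactness. In case (S), let $q=\hat T(\hat T^*\hat T)^{-1}u$, with the inverse taken on band $k$. Then $\|q\|\le2^k$ and $\hat T^*q=u$.

In case (F), $|\langle u,h\rangle|\le\|P_kh\|\le\tau_k\|Th\|$. Hence $Th\mapsto\langle u,h\rangle$ is a well-defined linear functional of norm at most $\tau_k$. Its Riesz representer $q$ satisfies $\|q\|\le\tau_k$ and $T^*q=u$.

In both cases $\|\hat T^*q_u-u\|\le\eps\tau_k$. Thus $\|T^*q_u-u\|\le2\eps\tau_k\le\kappa2^{k-K-1}$. The squares of these bounds sum to at most $\kappa^2/3$. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:main}}
\emph{Sampling error.} Consider $k\le K$, $u\in\Uc_k$ and a round with $n_t\ge G_k$. Condition on the earlier folds. Since $|\bar h|\le1$,
\[
\E[q_u^2(g_0-g_1\bar h)^2]\le9\,\E[q_u^2]\le18\tau_k^2.
\]
Each group has at least $n_t/(2G_k)$ observations. By Chebyshev's inequality, its mean differs from the expectation by more than $\lambda_{k,t}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-G_k/8}\le\zeta/(M_k^2KN)$. Since $|\Uc_k|\le M_k^2$, with probability at least $1-\zeta$ none of these deviations occurs. We work on that event.

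\emph{Thresholding.} Let $S_\lambda(y)=\operatorname{sign}(y)(|y|-\lambda)_+$. If $|\xi|\le\lambda$, then $S_\lambda(x+\xi)$ lies between $0$ and $x$, and within $2\lambda$ of $x$. As $S_\lambda$ is $1$-Lipschitz,
\[
|S_\lambda(x+\xi+b)-x|\le\min\{2\lambda,|x|\}+|b|.
\]
Put $e_t=\|\hat h^{(t)}-h_0\|$ for $t\ge1$. By convention let $e_0=0$ and $\lambda_{K+1,t}=\infty$. We claim that in every round and every band,
\begin{equation}\label{eq:eta}
|z_u-\langle u,h_0\rangle|\le\eta_{k,t}:=\min\{2\lambda_{k,t},\|P_kh_0\|\}+\kappa_ke_{t-1},\qquad u\in\Uc_k.
\end{equation}
If $k=K+1$ or $n_t<G_k$, then $z_u=0$ and $|\langle u,h_0\rangle|\le\|P_kh_0\|\le1\le2\lambda_{k,t}$, which gives \eqref{eq:eta}. This covers the first round, because $n_1=1<G_k$. In the remaining cases $t\ge2$, and clipping does not increase the distance to $h_0$. The bias in \eqref{eq:bias} is then at most $\kappa_ke_{t-1}$, and the thresholding bound gives \eqref{eq:eta}.

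\emph{Aggregation.} The projection of $P_kh_0$ on $\operatorname{span}\Uc_k$ has objective value at most $\eta_{k,t}$ in Step~2. Hence $|\langle u,\tilde v_k-P_kh_0\rangle|\le2\eta_{k,t}$ for all $u\in\Uc_k$. Lemma~\ref{lem:Q} gives $\|\hat v_k-P_kh_0\|^2\le a_k^2+8\eta_{k,t}^2$. We have $n_t\ge2^{t-N-2}n$ and $G_k\le17n\delta_k^2$. Therefore, for an absolute constant $C_0$,
\begin{equation}\label{eq:round}
\|P_k(\hat h^{(t)}-h_0)\|^2\le a_k^2+C_02^{N-t}r_k^2+16\kappa_k^2e_{t-1}^2.
\end{equation}

\emph{Contraction.} Sum over $k$ and use $16\kappa^2\le1/4$ to obtain $e_t^2\le\A^2+C_02^{N-t}\R^2+e_{t-1}^2/4$. Thus
\[
e_{N-1}^2\le\sum_{i\ge0}4^{-i}\big(\A^2+C_02^{i+1}\R^2\big)=\tfrac43\A^2+4C_0\R^2.
\]
Substituting in \eqref{eq:round} with $t=N$ proves \eqref{eq:band}. Summing over $k$ gives the second claim. With a single library, $\A^2\le\sum_k\|P_k(h-h_0)\|^2=\|h-h_0\|^2$ for every $h\in\Cc$, which gives \eqref{eq:oracle}. \hfill$\Box$

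\subsection*{Proof of Corollary~\ref{cor:adapt}}
For $k\le K$ let $\Delta_k=\min\{\|P_kh_0\|,\tau_k/(c'\sqrt n)\}$, and let $v_k$ be the nonnegative multiple of $P_kh_0$ with norm $\Delta_k$. The functions $h_0-\sum_{k\le K}\omega_kv_k$, $\omega\in\{0,1\}^K$, belong to $\Hc$. Two of them that differ only in $\omega_k$ give laws with Kullback--Leibler divergence $n\|Tv_k\|^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Under the uniform prior on $\omega$, every estimator therefore has error at least $\Delta_k/2$ in band $k$ with probability at least $1/4$. It follows that $\mathfrak M_n(\Hc)\ge\sum_{k\le K}\Delta_k^2/16$. Finally, $r_k^2\le\max\{1,c'^2n\delta^2\}\Delta_k^2$ and $n\delta^2\ge1$. Apply \eqref{eq:oracle}. \hfill$\Box$

\subsection*{Proof of Corollary~\ref{cor:rate}}
In case (S) with $1\le m\le K$, the operator $P_{>m}$ is the spectral projection of $|\hat T|$ on $[0,2^{-m}]$, and $\eps\le2^{-m}$. Lemma~\ref{lem:tail} gives
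\begin{equation}\label{eq:tail}
\|P_{>m}h_0\|\lesssim2^{-m\beta}+\eps.
\end{equation}
For $m=0$ this follows from $\|h_0\|\le1$. In case (F) it holds without the term $\eps$. For $0\le m\le K$,
\[
\R^2\le\sum_{k\le m}\tau_k^2\delta^2+\|P_{>m}h_0\|^2\lesssim4^m\delta^2+\|P_{>m}h_0\|^2.
\]
If $\delta\le1$, take $m=\min\{K,\lfloor\log_2\delta^{-1/(1+\beta)}\rfloor\}$ and use $2^{-K}\le8c\eps/\kappa$. If $\delta>1$, use $\R\le1$. The result follows from \eqref{eq:oracle}.

For Remark~\ref{rem:marg}, the usual conditional expectation operator is unitarily equivalent to $T'=\pi_q^{-1/2}T\pi_h^{-1/2}$, and $h_0$ corresponds to $\pi_h^{1/2}h_0$. Both $\|T'-\hat T\|$ and $\|\pi_h^{1/2}h_0-h_0\|$ are $O(\eps)$. Lemma~\ref{lem:tail} applied to $T'$ again gives \eqref{eq:tail}. Our upper bounds use the source condition only through this inequality. \hfill$\Box$

\subsection*{Proof of Corollary~\ref{cor:ent}}
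Let $m_*=\lfloor(\log_2n)/(2+2\beta+p\beta)\rfloor$ and $m=\min\{m_*,K\}$. Then $4^{m_*}\le n$ and
\[
\rho_{m_*}\asymp2^{-m_*\beta}\asymp n^{-\beta/(2+2\beta+p\beta)}.
\]
For $k\le m$ we have $a_k\le\rho_k$ and
\[
r_k^2\lesssim\frac{4^k}{n}(\rho_k^{-p}+\log n)=\rho_k^2(1+\rho_k^p\log n)\lesssim\rho_k^2,
\]
because $\rho_k\le\rho_{m_*}$ is polynomially small. Every library contains zero, so
\begin{equation}\label{eq:net}
a_k^2+r_k^2\lesssim\rho_k^2\quad(k\le m),\qquad a_k^2+r_k^2\le2\|P_kh_0\|^2\quad(k>m).
\end{equation}
The $\rho_k$ grow geometrically for $k\le m_*$. Hence $\A^2+\R^2\lesssim\rho_{m_*}^2+\|P_{>m}h_0\|^2$. Apply \eqref{eq:tail}, the relation $2^{-K}\asymp\eps$, and Theorem~\ref{thm:main}. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:lower}}
\emph{Construction.} Let $X$ be uniform on $[0,1]$, and let $Z$ be independent of $X$ and uniform on $\{-1,1\}^{K+1}$. The vector $W$ also takes values in $\{-1,1\}^{K+1}$. Put $V_h=(X,W)$ and $V_q=(X,Z)$. Let $\xi_1,\dots,\xi_M$ be orthonormal functions on $[0,1]$ with values $\pm1$. Set $t_k=\min\{b_k,2^k\delta_0/4\}$ for $k\le K$, and $t_{K+1}=b_{K+1}$. The candidates and the possible solutions are
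\[
h_j=\sum_{k\le K}t_k\xi_j(X)W_k+(-1)^jt_{K+1}W_{K+1},\qquad
h_0=\sum_{k\le K}t_k\xi_{j_k}(X)W_k+\omega t_{K+1}W_{K+1},
\]
where $j,j_1,\dots,j_K\in\{1,\dots,M\}$ and $\omega=\pm1$.

Let $\phi$ be the standard normal density and $\chi(y)=\sqrt{\pi/2}\,\operatorname{sign}(y)$, so that $\int\chi\phi=0$ and $\int y\chi(y)\phi(y)\,dy=1$. Put $\mu=\sum_{k\le K}2^{1-k}t_k\xi_{j_k}(X)Z_k$. Given $(X,Z)$, let $W_1,\dots,W_K$ be independent signs with means $2^{1-k}Z_k$. Independently of these, let $(W_{K+1},Y)$ have density
\[
\tfrac12\phi(y-\mu)\big[1+\eps\vartheta(X)Z_{K+1}\{w+\omega t_{K+1}\chi(y-\mu)\}\big],
\]
where $\vartheta$ takes values $\pm1$. This density is nonnegative because $\eps\le1/3$.

The marginals of $V_h$ and $V_q$ are uniform. For $I\subseteq\{1,\dots,K+1\}$, the operator $T$ maps $f(X)\prod_{k\in I}W_k$ to $f(X)\prod_{k\in I}\sigma_kZ_k$. Here $\sigma_k=2^{1-k}$ for $k\le K$, and $\sigma_{K+1}=\eps\vartheta(X)$. Thus $T$ is injective. We also have $\E[Y\mid X,Z]=Th_0$, $\E[Y^2\mid X,Z]\le2$ and $|h_0|\le1$.

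Let $\hat T$ be the operator obtained with $\vartheta\equiv0$. Then $\|T-\hat T\|=\eps$, and $f(X)W_k$ lies in band $k$. Consequently $\A=0$ and $\|P_kh_0\|=t_k\le b_k$.

\emph{Testing.} Draw $j_1,\dots,j_K,\omega$ independently and uniformly. First generate the data with $\vartheta\equiv0$. Decode each parameter from the possible value of $P_kh_0$ that is nearest to $P_k\check h$. Let $\mathcal E_k$ be the event that the $k$th decoder errs.

The data are independent of $\omega$, so $\Pr(\mathcal E_{K+1})=1/2$. For $k\le K$, condition on the other parameters, and compare with the law in which the $k$th term of $\mu$ is removed. This bounds the mutual information between $j_k$ and the data by $n4^{1-k}t_k^2/2\le(\log M)/8$. Fano's inequality and $M\ge4$ give $\Pr(\mathcal E_k)\ge3/8$.

Let $\Sigma=\sum_kt_k^2$ and $L=\sum_kt_k^2\mathbf1_{\mathcal E_k}$. Then $0\le L\le\Sigma$ and $\E L\ge3\Sigma/8$, so $\Pr(L\ge\Sigma/8)\ge2/7$. Distinct possible values of $P_kh_0$ are at least $\sqrt2t_k$ apart. Hence $\|\check h-h_0\|^2\ge L/2$.

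By Lemma~\ref{lem:mix}, with $J\ge14n^2$, replacing $\vartheta\equiv0$ by random signs changes probabilities by at most $1/28$. For some fixed parameters and signs, we therefore have $\|\check h-h_0\|^2\ge\Sigma/16$ with probability at least $1/4$. It remains to use $t_k\ge\min\{b_k,2^k\delta_0\}/4$. \hfill$\Box$

\subsection*{Proof of Corollary~\ref{cor:lower}}
Use the preceding construction with only one nonzero $b_k$, so that $h_0\in\Cc$. In that construction $\|Th\|\ge\|\hat Th\|\ge2^{-k}\|P_kh\|$ for $k\le K$. The bands are therefore of both kinds (S) and (F). Both parts of Assumption~\ref{as:beta} hold with $B=1$ if $b_k=2^{-k\beta}$ for some $k\le K$, or if $b_{K+1}=\eps^\beta$.

The last choice gives the lower bound $\eps^\beta$. Let $k=\max\{1,\lceil\log_2\delta_0^{-1/(1+\beta)}\rceil\}$. If $k\le K$, the first choice gives $\delta_0^{\beta/(1+\beta)}$. If $k>K$, then $\delta_0^{\beta/(1+\beta)}\lesssim\eps^\beta$. This proves the first claim.

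For the second claim, put $\rho=n^{-\beta/(2+2\beta+p\beta)}$ and choose $M\ge4$ with $\log M\asymp\rho^{-p}$ and $\log M\le n$. Then $\delta_0^{\beta/(1+\beta)}\asymp\rho$. With the first choice, the candidates have norms $\lesssim\rho$. With the last choice, there are only two distinct candidates. In both cases they form a class satisfying \eqref{eq:ent}. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{prop:veto}}
Let $\eps=n^{-1/8}\le1/4$, and keep $\phi$ and $\chi$ as above. Let $(X,Z)$ be uniform on $[0,1]\times\{-1,1\}^2$. Give $(W_1,W_2,Y)$ the conditional density
\[
\tfrac14\phi(y)\Big[1+\tfrac14Z_1w_1+\eps^2Z_2w_2+\eps\vartheta(X)Z_2w_1+\big\{\tfrac12\eps^2Z_2+\tfrac18\eps\vartheta(X)Z_1\big\}\chi(y)\Big].
\]
It is nonnegative, and the marginals of $V_h=(X,W)$ and $V_q=(X,Z)$ are uniform. We have $TW_1=Z_1/4+\eps\vartheta(X)Z_2$ and $TW_2=\eps^2Z_2$. The null space of $T$ consists of the functions $f(X)W_1W_2$. Let $\hat T$ correspond to $\vartheta\equiv0$, and take the candidates $0$ and $W_2/2$.

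If $\vartheta\equiv0$, the minimal solution is $W_2/2$, and the law is of kind (i). If $\vartheta$ takes values $\pm1$, the minimal solution is $\eps\vartheta(X)W_1/2$, and the law is of kind (ii). In the first case an estimator has error at least $1/4$ on the event $\{\langle\check h,W_2\rangle\le1/4\}$. In the second case it has such an error on the complement. By Lemma~\ref{lem:mix}, one of these errors has probability at least $1/3$. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:fun}}
Apply Theorem~\ref{thm:main} to both equations. Proposition~\ref{prop:adj} gives $\sum_{k\le K}2^{-k}\kappa_k^2\lesssim2^{-K}$. Also $2^{-K}(\A^2+\R^2)\le2D_h^2$. Multiplying \eqref{eq:band} by $2^{-k}$ and summing therefore gives $\|\hat h-h_0\|_\circ\lesssim D_h$.

The functions bounded by one form a closed convex set containing $h_0$. Hence $e_h=\tilde h-h_0$ satisfies $\|e_h\|_\circ\lesssim D_h$. Likewise $e_q=\tilde q-q_0$ satisfies $\|e_q\|_\circ\lesssim D_q$.

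The two moment equations show that the conditional bias of $\hat\psi$ equals $\langle e_q,Te_h\rangle$. The spectral theorem gives $\hat TP_k=Q_k\hat T$ and $\|\hat TP_k\|\le6\cdot2^{-k}$. Since $\eps\le2^{-K-1}$, we also have $\eps\|e\|^2\le\|e\|_\circ^2$ for every $e$. Thus
\[
|\langle e_q,Te_h\rangle|\le6\sum_k2^{-k}\|Q_ke_q\|\|P_ke_h\|+\eps\|e_q\|\|e_h\|\le7\|e_q\|_\circ\|e_h\|_\circ,
\]
which proves the bias bound.

Now suppose $D_h+D_q=o(n^{-1/4})$. The bias is $o_p(n^{-1/2})$. Since $\eps\ge n^{-1/2}$, we have $\|e_h\|^2\le\sqrt n\|e_h\|_\circ^2=o_p(1)$, and the same holds for $e_q$. Moreover,
\[
\Psi(V;\tilde h,\tilde q)-\Psi(V;h_0,q_0)=e_q(s_1h_0+s_2)+e_h(s_1q_0+s_3)+s_1e_qe_h.
\]
By Assumption~\ref{as:bdd} and $|e_h|\le2$, this difference has conditional second moment $\lesssim\|e_h\|^2+\|e_q\|^2$. Chebyshev's inequality, applied conditionally on $(\tilde h,\tilde q)$, gives \eqref{eq:lin}. \hfill$\Box$

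\subsection*{Proof of Corollary~\ref{cor:fun}}
We show that $D_h^2=o(n^{-1/2})$; the argument for $D_q$ is the same. Since $\beta\le1$, inequality \eqref{eq:tail} gives
\[
\sum_{k>m}2^{-k}\|P_kh_0\|^2\lesssim2^{-m(1+2\beta)},\qquad0\le m\le K.
\]
By assumption, $2^{-K(1+2\beta)}\asymp\eps^{1+2\beta}=o(n^{-1/2})$.

In case (a), the Cauchy--Schwarz inequality gives
\[
\sum_k2^{-k}a_k^2\le\|e\|_\circ^2\le\|e\|\big(\|\hat Te\|+2^{-K-1}\|e\|\big)\lesssim\|e\|(\|Te\|+\eps\|e\|).
\]
With $m$ as in the proof of Corollary~\ref{cor:rate},
\[
\sum_k2^{-k}r_k^2\lesssim2^m\delta^2+2^{-m(1+2\beta)}\lesssim\delta^{(1+2\beta)/(1+\beta)}+\eps^{1+2\beta}.
\]
Both bounds are $o(n^{-1/2})$, because $\delta^2\lesssim(\log n)/n$ and $\beta>0$.

In case (b), use \eqref{eq:net}. As $p<2$, the sequence $2^{-k}\rho_k^2$ grows geometrically for $k\le m_*$. Hence
\[
D_h^2\lesssim2^{-m_*}\rho_{m_*}^2+2^{-m(1+2\beta)}\lesssim n^{-(1+2\beta)/(2+2\beta+p\beta)}+\eps^{1+2\beta}.
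\]
The ratio $(1+2\beta)/(2+2\beta+p\beta)$ exceeds $1/2$ exactly when $p<2$. \hfill$\Box$

\section{Auxiliary Lemmas}

The first lemma is a deterministic form of the $Q$-aggregation argument of \citet{DRZ}.

\begin{lemma}\label{lem:Q}
Let $v,\tilde v,v_1,\dots,v_M$ lie in a Hilbert space, with $|\langle v_i-v_j,\tilde v-v\rangle|\le\eta\|v_i-v_j\|$ for all $i,j$. Let the probability vector $\hat\theta$ minimize
\[
F(\theta)=\Big\|\sum_i\theta_iv_i-\tilde v\Big\|^2+\sum_i\theta_i\|v_i-\tilde v\|^2,
\]
and put $\hat v=\sum_i\hat\theta_iv_i$. Then $\|\hat v-v\|^2\le\min_j\|v_j-v\|^2+2\eta^2$.
\end{lemma}
\begin{proof}
Fix $j$ and put $x_i=\|v_i-v_j\|$. Along the segment from $\hat\theta$ to the $j$th vertex, $F$ is quadratic, with leading coefficient $\|v_j-\hat v\|^2$ and nonnegative initial derivative. Therefore
\[
2\|v_j-\tilde v\|^2\ge F(\hat\theta)+\|v_j-\hat v\|^2=2\|\hat v-\tilde v\|^2+\sum_i\hat\theta_ix_i^2.
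\]
It follows that
\begin{align*}
\|\hat v-v\|^2-\|v_j-v\|^2&=\|\hat v-\tilde v\|^2-\|v_j-\tilde v\|^2+2\langle\hat v-v_j,\tilde v-v\rangle\\
&\le\sum_i\hat\theta_i(2\eta x_i-x_i^2/2)\le2\eta^2.\qedhere
\end{align*}
\end{proof}

The second lemma is a standard type of perturbation bound, proved by the Davis--Kahan argument.

\begin{lemma}\label{lem:tail}
Let $\|S\|\le2$ and $\|S-\hat S\|\le\eps$. For $s>0$, let $\Pi$ be the spectral projection of $|\hat S|$ on $[0,s]$. Then $\|\Pi|S|^\beta\|\le C_\beta(s^\beta+\eps^{\min\{\beta,1\}})$ for every $\beta>0$.
\end{lemma}
\begin{proof}
We bound the adjoint $|S|^\beta\Pi$. If $\beta\le1$ and $x$ is a unit vector in the range of $\Pi$, Jensen's inequality for the spectral measure gives $\||S|^\beta x\|\le\|Sx\|^\beta\le(s+\eps)^\beta$.

Let $\beta>1$ and $\Delta=S-\hat S$. For $t>s$, let $E_t$ be the spectral projection of $|S|$ on $(t,\infty)$. Then
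\[
S^*SE_t\Pi=(E_t\Pi)\hat S^*\hat S\Pi+E_tS^*\Delta\Pi+E_t\Delta^*\hat S\Pi.
\]
Inverting $S^*S$ on the range of $E_t$ gives
\[
\|E_t\Pi\|\le\frac{s^2}{t^2}\|E_t\Pi\|+\frac\eps t+\frac{\eps s}{t^2},
\]
and hence $\|E_t\Pi\|\le\eps/(t-s)$. Splitting the spectrum of $|S|$ at the points $2^js$, $j\ge1$, we obtain
\[
\||S|^\beta\Pi\|\le(2s)^\beta+\sum_{j\ge1:\,2^js<2}(2^{j+1}s)^\beta\frac{\eps}{2^{j-1}s}\le C_\beta(s^\beta+\eps).\qedhere
\]
\end{proof}

The last lemma is the mixing device of \citet{RR}.

\begin{lemma}\label{lem:mix}
Let $X$ be uniform on $[0,1]$, and let the conditional density of the other variables be affine in $\vartheta(X)$. Let $\vartheta$ equal independent uniform signs on $J$ intervals of equal length. The resulting mixture law of $n$ observations is within total variation distance $n^2/(2J)$ of their law under $\vartheta\equiv0$.
\end{lemma}
\begin{proof}
If the covariates fall in distinct intervals, the two conditional laws agree. The complementary event has probability at most $n^2/(2J)$.
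\end{proof}

\end{document}
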